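# Minimax tail probabilities for learning from linear time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical measure of a linear time series has polynomial tail probabilities when the innovations are heavy-tailed, and it converges slowly under long memory. We determine how much of this loss is forced by the data. Suppose that the coefficients are $O(k^{-\beta})$, with $\beta>1/2$ and $\beta\ne3/4$, and that the centered innovations have $q>2$ moments and a smooth density. The smallest error with which the marginal distribution function can be estimated with probability $1-\delta$ is of order
$$\{n^{-1}\log(1/\delta)\}^{\kappa}+n^{-2\beta}(n/\delta)^{2/q},\qquad \kappa=\min\{1/2,\ 2\beta-1,\ 1-1/(q\beta)\},$$
as long as this quantity is at most one. The empirical measure does not attain this order. An explicit estimator does, and it works over any bounded function class at the additional cost of the i.i.d. Rademacher complexity. In particular, for sub-Gaussian innovations, a Dvoretzky–Kiefer–Wolfowitz inequality can be recovered under long memory if $\beta>3/4$, and cannot if $\beta<3/4$.

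**Keywords:** minimax quantile, heavy tail, long memory, median of means, MA(∞)

## 1. Introduction

Much of learning theory rests on estimating the expectations $Pg=\mathbb Eg(X_0)$ uniformly over a class of functions, with a guarantee that rarely fails. The basic example is the distribution function $F$. For i.i.d. observations, its empirical version satisfies the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990)
$$\mathbb P(|F_n-F|_\infty>r)\le 2e^{-2nr^2}.\tag{1}$$

Our observations $X_1,\dots,X_n$ come instead from a linear process
$$X_i=\sum_{k\ge0}a_k\epsilon_{i-k},\tag{2}$$
where $a_k=O(k^{-\beta})$ and the $\epsilon_i$ are i.i.d. with mean zero and $q$ moments. This model includes ARMA and fractional ARIMA processes. Chen and Wu (2018) found what becomes of (1) in this setting. Apart from centering and entropy terms, their bounds are
$$e^{-cnr^2}+Cn^{1-q\beta}r^{-q\beta}\quad(\beta>1),\qquad e^{-cn^{2\beta-1}r^2}+Cn^{1-q\beta}r^{-q}\quad(\tfrac12<\beta<1).\tag{3}$$
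They showed that the first polynomial term is sharp up to a logarithm. The slow rate $n^{1/2-\beta}$ in the second bound is also attained (Dehling and Taqqu, 1989; Ho and Hsing, 1996). Ghosh and Samorodnitsky (2009) describe the corresponding slowdown for large deviations of sums.

These results concern one estimator. For independent heavy-tailed data, the polynomial tail of the sample mean disappears when a better estimator is used (Catoni, 2012; Devroye et al., 2016). Wang et al. (2024) apply such truncation methods to time series regression, and Ma et al. (2024) develop general high-probability minimax theory. The difficulty in (3) is different: the summands are already bounded, and a single shock can disturb the whole sample. We know of no earlier work that determines the best possible tail probability for (2).

This paper determines it. Put
$$\kappa=\min\Big\{\frac12,\ 2\beta-1,\ 1-\frac1{q\beta}\Big\}.\tag{4}$$
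We construct an estimator $\tilde F$ with
$$\mathbb P(|\tilde F-F|_\infty>r)\le C\exp(-cnr^{1/\kappa})+Cn^{1-q\beta}r^{-q/2},\tag{5}$$
and prove that, apart from constants, no estimator improves either term uniformly over the model. There are three consequences.

- A polynomial term is unavoidable, but it is smaller than those in (3).
- The rate $n^{-1/2}$ survives long memory when $\beta>3/4$ and $q\beta\ge2$.
- For sub-Gaussian innovations the polynomial term is absent. A fixed error then has probability exponentially small in $n$, however strong the memory.

The estimator combines three devices. A median of block estimates handles large shocks inside the sample (Nemirovsky and Yudin, 1983; Lugosi and Mendelson, 2019). Recentering the blocks cancels the linear term in the expansion of Ho and Hsing (1996). This cancellation is known from Kulik (2009) and Koul and Surgailis (2010), and the exponents in (4) occur as normalizations in the limit theorems of Wu (2003) and Surgailis (2004).

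These two devices leave the long memory that links the blocks. The main new step removes it by reducing the Fourier coefficients of the data modulo a fixed number. The subtracted vector has only $\delta^{-C}$ likely values at confidence $1-\delta$, so an Occam-type union bound (Blumer et al., 1987) lets us treat it as deterministic. We then compare each block with an i.i.d. sample by the soft local times of Popov and Teixeira (2015), which de Bernardini et al. (2018) used to compare Markov chains with i.i.d. sequences. For the lower bound, we construct filters under which one remote shock makes the sample look i.i.d. from a wrong law.

Section 2 presents the estimator and its bound for general classes. Section 3 treats distribution functions, optimality and an unknown mean. Section 4 concerns risk minimization, and Section 5 contains the proofs.

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the supremum norm. The law of $X_0$ is $P$, with density $f$, and $f_\epsilon$ is the density of $\epsilon_0$. Positive constants $c,C$ depend only on the parameters $q,\beta,L$ below, and $\asymp$ means equality up to such constants.

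## 2. Main results

Throughout, $2<q\le\infty$, $\beta>1/2$, $\beta\ne3/4$ and $0<\delta\le1/20$. Let $\mathcal M=\mathcal M(q,\beta,L)$ be the set of processes (2) satisfying the following conditions.

- **(A)** (Coefficients) $a_0=1$ and $|a_k|\le Lk^{-\beta}$ for $k\ge1$.
- **(B)** (Moments) $\mathbb E\epsilon_0=0$ and $\mathbb E|\epsilon_0|^q\le L^q$. For $q=\infty$, the second condition is replaced by $\mathbb E\exp(\epsilon_0^2/L^2)\le2$.
- **(C)** (Smoothness) $f_\epsilon$ has three weak derivatives, each with $L^1$ norm at most $L$.

When $q=\infty$, we set $1/q=0$ and omit all polynomial tail terms.

**Remark 1** *Condition (C) asks for one more derivative than condition (A′) of Chen and Wu (2018). No mixing, invertibility or regular variation is assumed. The coefficients and $f_\epsilon$ are unknown.*

The target accuracy is
$$\rho_n(\delta)=\{n^{-1}\log(1/\delta)\}^{\kappa}+n^{-2\beta}(n/\delta)^{2/q}.\tag{6}$$

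### 2.1 The estimator

Let $K=\lceil\log(1/\delta)\rceil$ and $J=5\lceil4\beta/(1-2/q)\rceil$. Let $\ell\ge1$ be the largest integer such that $\ell+1$ is a power of two and $6JK\ell\le n$. If there is none, set $\hat P=0$. Otherwise put
$$N=3K\ell,\qquad \rho=\ell^{-\kappa}+n^{-2\beta}(n/\delta)^{2/q},\qquad \lambda=\ell\rho,\qquad\tau=\sqrt\lambda .$$
Cut the first $2JN$ observations into $J$ stretches of length $2N$. The second half of each stretch is called a *segment*. Process each segment $x=(x_1,\dots,x_N)$ as follows.

**Step 1 (rounding).** Define a taper and an orthonormal basis by
$$\chi_i=\min\Big\{1,\frac{3i}N,\frac{3(N-i)}N\Big\},\qquad e_k(i)=\frac{\cos(2\pi ki/N)+\sin(2\pi ki/N)}{\sqrt N},\quad0\le k<N.$$
With $[\cdot]$ denoting the nearest integer, compute
$$\hat x_k=\sum_i\chi_ix_ie_k(i),\qquad w=\tau\sum_k[\hat x_k/\tau]\,e_k .$$
Keep the middle third of $x-w$, where $\chi_i=1$, and cut it into $K$ blocks of length $\ell$.

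**Step 2 (recentering).** Cut each block into consecutive pieces $I_1,I_2,\dots$ of sizes $(\ell+1)/2,(\ell+1)/4,\dots,1$, and compute their averages. For $s\ge2$, subtract twice the average of $I_{s-1}$ from every entry of $I_s$. Denote this linear map on $\mathbb R^\ell$ by $T$.

**Step 3 (median).** For a function $g$, average $g$ over each of the $JK$ resulting blocks. Let $\hat P(g)$ be the lower median of these averages.

Steps 1 and 2 take $O(n\log n)$ operations and do not involve $g$.

### 2.2 Deviations over function classes

Let $\mathcal A$ be a countable class of measurable functions bounded by $1$ in absolute value. Define
$$\mathcal R_n(\mathcal A)=\frac1n\,\mathbb E\sup_{g\in\mathcal A}\Big|\sum_{i=1}^ns_ig(X_i^*)\Big|,$$
where the $X_i^*$ are *independent* with law $P$ and the $s_i$ are independent random signs.

**Theorem 2** *For every process in $\mathcal M$ and every such class, with probability at least $1-\delta$,*
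$$\sup_{g\in\mathcal A}|\hat P(g)-Pg|\le C\{\mathcal R_n(\mathcal A)+\rho_n(\delta)\}.\tag{7}$$

The size of the class therefore enters as it does for independent data. Dependence and heavy tails contribute a term that is the same for all classes.

**Remark 3** *The estimator uses $q$ and $\beta$, but not $L$. We do not address adaptation to $(q,\beta)$ or the case $q\le2$. At $\beta=3/4$ one can apply the theorem with any smaller $\beta$, but we do not determine the exact order there.*

## 3. Distribution functions

Let $r_n^*(\delta)$ be the infimum of those $r$ for which some estimator $\hat F$ satisfies
$$\sup_{\mathcal M}\mathbb P(|\hat F-F|_\infty>r)\le\delta .$$
For lower bounds we assume that $L$ exceeds a constant depending on $q$, and that $n$ exceeds a constant depending on $q$ and $\beta$.

**Theorem 4** *Uniformly in $n$ and $\delta$, we have $r_n^*(\delta)\asymp\min\{1,\rho_n(\delta)\}$. The upper bound is attained by $\hat F(t)=\hat P(\mathbf 1_{(-\infty,t]})$.*

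**Corollary 5** *There is a single estimator $\tilde F$ that satisfies (5) for all $r>0$ and all processes in $\mathcal M$. Conversely, for every estimator $\hat F$ and $0<r\le c$,*
$$\sup_{\mathcal M}\mathbb P(|\hat F-F|_\infty>r)\ge c\min\big\{1,\ \exp(-Cnr^{1/\kappa})+n^{1-q\beta}r^{-q/2}\big\}.$$
*In particular, for $q=\infty$, a bound $Ce^{-cnr^2}$ is attainable if $\beta>3/4$ and is not attainable if $\beta<3/4$.*

For example, take $q=\beta=4$ and ignore logarithms. The empirical distribution function keeps its $n^{-1/2}$ accuracy down to $\delta=n^{-7}$. The optimal estimator keeps it down to $\delta=n^{-14}$. For sub-Gaussian innovations and $\beta=4/5$, the rate improves from $n^{-3/10}$ to $n^{-1/2}$.

Model (2) has mean zero. Suppose now that we observe $\mu+X_i$ with $\mu$ unknown, and put
$$\bar\rho_n(\delta)=n^{1/2-\beta}\sqrt{\log(1/\delta)}+n^{-\beta}(n/\delta)^{1/q}.$$

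**Theorem 6** *Let $\beta\ne1$.*

*(i) Before Step 1, subtract from each segment its average, rounded to the nearest multiple of $\sqrt\rho$. Then (7) holds for every $\mu$, where $P$ is still the law of the centered variable $X_0$.*

*(ii) The analogue of $r_n^*(\delta)$ for the distribution function of $\mu+X_0$, with the supremum also taken over $\mu\in\mathbb R$, is of order $\min\{1,\rho_n(\delta)+\bar\rho_n(\delta)\}$.*

For $\beta<1$ we have $\kappa\ge\beta-1/2$, so the order in (ii) is $\min\{1,\bar\rho_n(\delta)\}$. This is the radius given by the second bound in (3). The long-memory bound of Chen and Wu thus measures the cost of one unknown number, the location. The centered law can be learned much faster.

## 4. Risk minimization

Let $\mathcal A$ be a class of bounded losses $g(x)$, as in clustering or M-estimation. Applying (7) to both the selected loss and its competitors gives the following.

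**Corollary 7** *Suppose that $\hat g\in\mathcal A$ minimizes $\hat P(g)$ to within $\rho_n(\delta)$. With probability at least $1-\delta$,*
$$P\hat g-\inf_{g\in\mathcal A}Pg\le C\{\mathcal R_n(\mathcal A)+\rho_n(\delta)\}.$$

For a class of VC dimension $V$, with $q=\infty$ and $\beta>3/4$, this is the i.i.d. bound $C\sqrt{\{V+\log(1/\delta)\}/n}$. The procedure moves the observations, so the corollary does not cover losses involving responses attached to the original $X_i$.

## 5. Proofs

Let $\mathcal F_j=\sigma(\epsilon_i:i\le j)$ and $\mathsf P_j=\mathbb E(\cdot|\mathcal F_j)-\mathbb E(\cdot|\mathcal F_{j-1})$. Set $a_k=0$ for $k<0$, and let $p=1/(1-\kappa)\in(1,2]$. Since $|a_k|\le Lk^{-(1+\kappa)/2}$, we have for $m\ge1$
$$\Big(\sum_{k<m}|a_k|\Big)^2\le Cm^{1-\kappa},\qquad\sum_{k\ge m}a_k^2\le Cm^{-\kappa},\qquad\sum_j\Big(\sum_{i=1}^m|a_{i-j}|\Big)^2\le Cm^{2-\kappa}.\tag{8}$$

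### 5.1 Auxiliary lemmas

**Lemma 8** *Assume (B). Let $S=\sum_j\epsilon_jv_j$, where the $v_j$ are square-summable vectors in a finite-dimensional normed space. Put $\sigma=\sup_{|u|\le1}\|\sum_ju_jv_j\|$ and $\mathsf m=\mathbb E\|S\|$. For $z>0$,*
$$\mathbb P(\|S\|>C\mathsf m+z)\le2e^{-cz^2/\sigma^2}+Cz^{-q}\sum_j\|v_j\|^q .$$
*For $q=\infty$, the last term is omitted and $\mathsf m$ is computed with standard normal variables in place of the $\epsilon_j$.*

For $q<\infty$ this follows from Theorem 3.1 of Einmahl and Li (2008). For $q=\infty$ it is Talagrand's sub-Gaussian comparison; see Theorems 8.5.5 and 8.6.1 of Vershynin (2018). Infinite sums follow by taking limits.

For two samples of equal size, let $D(\cdot,\cdot)$ be the least number of entries that must be changed to make them equal up to order.

**Lemma 9** *Let $Z_i$ have conditional density $p_i$ given $Z_1,\dots,Z_{i-1}$, for $i\le\ell$. From a unit Poisson process $\Pi$ on $\mathbb R\times(0,\infty)$ one can construct a copy of $Z$ and an i.i.d. sample $X^*$ with density $f$ such that $X^*$ depends only on $\Pi$ and $f$, and*
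$$\mathbb ED(Z,X^*)\le\mathbb E\Big\|\sum_ip_i-\ell f\Big\|_{L^1}+\int\Big(\mathbb E\sum_ip_i(x)^2\Big)^{1/2}dx+\sqrt\ell .$$

**Proof** Start with $\Lambda_0=0$. Raise the curve $\Lambda_{i-1}+tp_i$ until it meets a new point of $\Pi$, at $t=t_i$. Let $Z_i$ be the abscissa of that point and $\Lambda_i=\Lambda_{i-1}+t_ip_i$. By Proposition 4.1 of Popov and Teixeira (2015), given the earlier steps, $t_i$ is standard exponential, $Z_i$ is independent of it with density $p_i$, and the points above $\Lambda_i$ form a fresh unit Poisson process.

Let $X^*$ consist of the abscissas of the $\ell$ points $(x,u)$ with smallest $u/f(x)$. The expected number of these points above $\ell f$ is at most $\sqrt\ell$. Any other point of $X^*$ missing from $Z$ lies between $\Lambda_\ell$ and $\ell f$. The expected number of points there is $\mathbb E\int(\ell f-\Lambda_\ell)_+$. Finally, $\Lambda_\ell(x)-\sum_ip_i(x)$ has second moment $\mathbb E\sum_ip_i(x)^2$. ∎

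**Lemma 10** *Let $P_1^*,\dots,P_K^*$ be the empirical measures of independent i.i.d. samples of size $\ell$ from $P$. For $A>0$, with probability at least $1-e^{-AK}$,*
$$\sup_{g\in\mathcal A}\frac1K\sum_b|P_b^*g-Pg|\le2\mathcal R_{K\ell}(\mathcal A)+\sqrt{2(A+1)/\ell}.$$

**Proof** Replace the absolute values by a fixed choice of $K$ signs. By symmetrization, the resulting supremum has mean at most $2\mathcal R_{K\ell}(\mathcal A)$. By McDiarmid's inequality, it exceeds its mean by $u$ with probability at most $e^{-K\ell u^2/2}$. Sum over the $2^K$ choices. ∎

We also use the following union bound. If $k$ adapted events each have conditional probability at most $\pi\le1$ given the past, then
$$\mathbb P(\text{at least }m\text{ of them occur})\le2^k\pi^m.\tag{9}$$

### 5.2 Proof of Theorem 2

The left side of (7) is at most $2$, so we may assume that $\rho_n(\delta)$ is below a small constant. Then $n$ is large, $\ell$ exists, $N\asymp n$, $\rho\asymp\rho_n(\delta)$ and $\lambda\ge\ell^{1-\kappa}$. For $q<\infty$ we also have
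$$\delta\ge n^{1-q\beta},\qquad K\le C\log n,\qquad\ell\ge cn/\log n.\tag{10}$$
Put $\pi_n=n^{-(q-2)/4}$, with $\pi_n=0$ if $q=\infty$.

The proof rests on two lemmas. The first shows that a recentered block is nearly an i.i.d. sample, and that a fixed disturbance costs only its *squared* norm. The second shows that Step 1 leaves a small disturbance while extracting little information from the data.

**Lemma 11** *Let $U_i=\sum_{j=1}^ia_{i-j}\epsilon_j$ for $1\le i\le\ell$, and let $Z=T(U+v)$ with $v\in\mathbb R^\ell$ fixed. The coupling of Lemma 9 satisfies $\mathbb ED(Z,X^*)\le C(\ell^{1-\kappa}+|v|^2)$.*

**Lemma 12** *Number a segment $1,\dots,N$ and let $h_i=\sum_{k\ge\ell}a_k\epsilon_{i-k}$. For each constant $M\ge1$ there are a constant $C_1$, an event $\Omega_0\in\mathcal F_{-N}$ with $\mathbb P(\Omega_0^c)\le\delta/M$, and an $\mathcal F_{-N}$-measurable set $\mathcal W$ of at most $e^{C_1K}$ vectors, with the following property. On $\Omega_0$, with conditional probability at least $1-\delta/M-\pi_n$ given $\mathcal F_{-N}$, we have $w\in\mathcal W$ and*
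$$\sum_{N/3<i\le2N/3}(h_i-w_i)^2\le C_1K\lambda.\tag{11}$$

**Proof of Theorem 2** Consider one segment, condition on $\mathcal F_{-N}$, and assume that $\Omega_0$ holds. First run Step 2 with a *fixed* $w\in\mathcal W$ in place of the vector from Step 1.

On block $b$, renumbered $1,\dots,\ell$, we have $X-w=U+v$, where
$$v=o+h-w,\qquad o_i=\sum_{i\le k<\ell}a_k\epsilon_{i-k}.$$
The vector $v$ is determined before the block starts. The vectors $o$ of different blocks are independent, and $\mathbb E|o|^2\le C\lambda$ by (8).

Generate the blocks successively by Lemma 9, using independent Poisson processes. This is possible because, given the past, a recentered block determines its innovations. We obtain $K$ independent i.i.d. samples. Let $D_b$ be the distance from block $b$ to its sample. For a large constant $A$, consider three kinds of exceptional block:

1. $|h-w|^2>A\lambda$ on the block;
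2. $|o|^2>A\lambda$;
3. $|v|^2\le4A\lambda$ and $D_b>A^2\lambda$.

If (11) holds and $A\ge20C_1$, at most $K/20$ blocks are of the first kind. By Markov's inequality, Lemma 11 and (9), each of the other kinds occurs more than $K/20$ times with probability at most $2^K(C/A)^{K/20}$. On a block of none of these kinds, the average of every $g$ is within $2A^2\rho$ of $P_b^*g$.

Since $m\mathcal R_m$ is nondecreasing, $\mathcal R_{K\ell}\le C\mathcal R_n$. Thus, on the event of Lemma 10, for every $g$ at most $K/20$ indices satisfy $|P_b^*g-Pg|>C_A(\mathcal R_n+\rho)$.

Say that the segment *fails* if, for some $g$, more than $K/5$ of its block averages are farther than $(C_A+2A^2)(\mathcal R_n+\rho)$ from $Pg$. For fixed $w$, the probability that (11) holds and the segment fails is at most
$$2^{K+1}(C/A)^{K/20}+e^{-AK}\le e^{-C_1K}\delta/M$$
when $A$ is large. This event involves only the innovations, so it does not matter that the coupling depends on $w$. Sum over $\mathcal W$ and use Lemma 12. On $\Omega_0$, the actual procedure fails on this segment with conditional probability at most $2\delta/M+\pi_n$.

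Now apply (9) to the $J$ stretches. By (10), $\pi_n^{J/5}\le\delta/n$. Hence at least $J/5$ segments fail with probability at most
$$J\delta/M+2^J(2\delta/M+\pi_n)^{J/5}\le J\delta/M+4^J(2\delta/M+\delta/n).$$
This is at most $\delta$ for large $M$ and $n$. Outside this event, for every $g$ at most two fifths of all block averages are inaccurate. Their median therefore satisfies (7). ∎

**Proof of Lemma 11** Put $V=\ell^{1-\kappa}+|v|^2\ge\sqrt\ell$. Let $m_i$ be the amount that $T$ subtracts at site $i$, and write
$$Y_i=U_i-\epsilon_i,\qquad d_i=v_i-m_i,\qquad y_i=Y_i+d_i.$$
Then $Z_i=\epsilon_i+y_i$, and $y_i$ is a function of $Z_1,\dots,Z_{i-1}$. So $p_i=\psi(y_i)$, where $\psi(y)=f_\epsilon(\cdot-y)$.

Let $n_s$ be the size of $I_s$. By (8),
$$\mathbb E|m|^2+\mathbb E|d|^2\le C\sum_sn_s^{1-\kappa}+C|v|^2\le CV.$$
The definition of $T$ gives $\sum_iZ_i=U_\ell+v_\ell$, and hence $\mathbb E|\sum_iy_i|\le CV$. Since $f_\epsilon\le L$, the Cauchy–Schwarz inequality with weight $1+x^2$ bounds the second term in Lemma 9 by $C\{\sum_i(1+\mathbb EZ_i^2)\}^{1/2}\le CV$.

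For the first term, write $\sum_i\{\psi(y_i)-f\}=\mathrm I_1+\mathrm I_2+\mathrm I_3+\mathrm I_4-f'\sum_iy_i$, where
$$\begin{aligned}
\mathrm I_1&=\sum_i\{\psi(y_i)-\psi(Y_i)-d_i\psi'(Y_i)\},&
\mathrm I_2&=\sum_i\big[\mathbb E\psi(Y_i)-f+y_i\{\mathbb E\psi'(Y_i)+f'\}\big],\\
\mathrm I_3&=\sum_id_i\{\psi'(Y_i)-\mathbb E\psi'(Y_i)\},&
\mathrm I_4&=\sum_i\{\psi(Y_i)-\mathbb E\psi(Y_i)-Y_i\mathbb E\psi'(Y_i)\}.
\end{aligned}$$
It suffices to bound the expected $L^1$ norm of each sum by $CV$.

*Parts $\mathrm I_1$ and $\mathrm I_2$.* Taylor's formula gives $\|\mathrm I_1\|_{L^1}\le C|d|^2$. The variable $X_i-U_i$ is centered, independent of $Y_i$, and has variance at most $Ci^{-\kappa}$. Adding it to $Y_i$ turns $\mathbb E\psi(Y_i)$ into $f$ and $\mathbb E\psi'(Y_i)$ into $-f'$. By Taylor's formula and (C), the $i$th summand of $\mathrm I_2$ has norm at most $Ci^{-\kappa}(1+|y_i|)$. These bounds have total expectation at most $CV$.

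*Passage to a Hilbert space.* Let $k_0(x)=\frac12x^2e^{-x}\mathbf 1_{x>0}$. Then
$$f_\epsilon=k_0*(f_\epsilon+3f_\epsilon'+3f_\epsilon''+f_\epsilon''').$$
Convolution with the last factor is bounded from $H=L^2((1+x^2)dx)$ to $L^1$. So it suffices to bound $\mathrm I_3$ and $\mathrm I_4$ in $H$, with $\psi$ replaced by $\varphi(y)=k_0(\cdot-y)$.

For $1\le j<i\le\ell$, put
$$\varphi_{ij}(y)=\mathbb E\varphi\Big(y+\sum_{j<l<i}a_{i-l}\epsilon_l\Big),\qquad W_{ij}=\sum_{1\le l<j}a_{i-l}\epsilon_l .$$
The map $\varphi_{ij}$ and its first two derivatives have $H$ norm at most $C(1+|y|)$. Treating $|u|\le1$ and $|u|>1$ separately gives
$$\begin{aligned}
\|\varphi_{ij}'(y+u)-\varphi_{ij}'(y)\|_H&\le C(1+|y|)|u|,\\
\|\varphi_{ij}(y+u)-\varphi_{ij}(y)-u\varphi_{ij}'(y)\|_H&\le C(1+|y|)\min(u^2,|u|).
\end{aligned}\tag{12}$$

*Part $\mathrm I_3$.* Let $G_i=\varphi'(Y_i)-\mathbb E\varphi'(Y_i)$. By (12), $\mathbb E\|\mathsf P_jG_i\|_H^2\le Ca_{i-j}^2$. Orthogonality of the projections gives, for deterministic $u$,
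$$\mathbb E\Big\|\sum_iu_iG_i\Big\|_H^2\le C\sum_{j=1}^\ell\Big(\sum_i|u_ia_{i-j}|\Big)^2.$$
For $u=v$, Young's inequality and (8) bound this by $C\ell^{1-\kappa}|v|^2\le CV^2$. For the average $\bar G_s$ over $I_s$, (8) gives $n_s\mathbb E\|\bar G_s\|_H^2\le Cn_s^{1-\kappa}$. Since $m$ is constant on each $I_s$,
$$\mathbb E\Big\|\sum_im_iG_i\Big\|_H\le\mathbb E|m|^2+\sum_sn_s\mathbb E\|\bar G_s\|_H^2\le CV.$$

*Part $\mathrm I_4$.* If $\beta<1$, let $\beta_0=\beta$. Otherwise choose $\beta_0\in(\max\{3/4,2/q\},1)$. Replacing $\beta$ by $\beta_0$ preserves both (A) and $\kappa$.

Let $R_{ij}$ be the Taylor remainder in (12) at $y=W_{ij}$ and $u=a_{i-j}\epsilon_j$. The martingale decomposition of $\mathrm I_4$ is $\sum_jA_j+\sum_j\{B_j-\mathbb E(B_j|\mathcal F_{j-1})\}$, where
$$A_j=\epsilon_j\sum_{i>j}a_{i-j}\{\varphi_{ij}'(W_{ij})-\mathbb E\varphi'(Y_i)\},\qquad B_j=\sum_{i>j}R_{ij}.$$
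By (12), both terms in braces are within $C(i-j)^{1/2-\beta_0}$ of $\varphi_{ij}'(0)$ in root mean square. As $\beta_0\ne3/4$,
$$\mathbb E\Big\|\sum_jA_j\Big\|_H\le C\sqrt\ell\sum_{k=1}^\ell k^{1/2-2\beta_0}\le C\max(\ell^{1/2},\ell^{2-2\beta_0})\le C\ell^{1-\kappa}.$$
Splitting the sum at $k=|x|^{1/\beta_0}$ shows that
$$\sum_{k\ge1}\min(a_k^2x^2,|a_kx|)\le C(1+|x|^{1/\beta_0}).$$
The $W_{ij}$ are independent of $\epsilon_j$, and $p\le\min(2,q\beta_0)$. Minkowski's inequality, conditionally on $\epsilon_j$, thus gives $\mathbb E\|B_j\|_H^p\le C$. By Burkholder's inequality in $H$, the second martingale has expected norm at most $C\ell^{1/p}=C\ell^{1-\kappa}$. ∎

**Proof of Lemma 12** Split the transform of the segment as $\hat X=x^0+x^1+x^2$. Here $x^0$ comes from the innovations with index at most $-N$, $x^1$ comes from the lags below $\ell$, and $x^2$ is the rest. Then $\hat h=x^0+x^2$, and $(x^1,x^2)$ is independent of $\mathcal F_{-N}$.

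*Part (i): covariances.* Let $V_k(\theta)=\sum_i\chi_ie_k(i)e^{\mathrm i\,i\theta}$. The taper is $3/N$ times a convolution of two interval indicators. With distances taken modulo $2\pi$, it follows that
$$|V_k(\theta)|\le C\sqrt N\sum_\pm(1+N|\theta\pm2\pi k/N|)^{-2}.$$
In particular, $\sum_k|V_k|\le C\sqrt N$ and $\int|V_k|\le C/\sqrt N$.

For a filter $\alpha$ with transfer function $\check\alpha$, let $v_j$ be the transform of $(\alpha_{i-j})_{i\le N}$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_j\langle u,v_j\rangle^2=\frac1{2\pi}\int|\check\alpha|^2\Big|\sum_ku_kV_k\Big|^2\le\sum_ks_k(\alpha)u_k^2,\tag{13}$$
where $s_k(\alpha)=C\sqrt N\int|\check\alpha|^2|V_k|$. The bound persists if the sum over $j$ is restricted. Moreover,
$$s_k(\alpha)\le C\Big(\sum_l|\alpha_l|\Big)^2,\qquad\sum_ks_k(\alpha)\le CN|\alpha|^2.$$

Define
$$\sigma_{1k}^2=1+s_k(a\mathbf 1_{<\ell}),\qquad\sigma_{2k}^2=1+s_k(a\mathbf 1_{\ge\ell}),\qquad\sigma_k=\max(\sigma_{1k},\sigma_{2k}).$$
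Note that $\sigma_{1k}^2\le C\lambda$. Split either filter at a lag $m$. By (8), its first part has all $s_k\le Cm^{1-\kappa}$. Its second part has $s_k>m^{1-\kappa}$ for at most $CN/m$ indices. Hence $\#\{k:\sigma_k^2>u\}\le CNu^{-p}$ for all $u>0$. Since $N\lambda^{-p}\le3K$ and $1<p\le2$, integration yields
$$\sum_k\min\{\sigma_k^2/\lambda,\ (\sigma_k^2/\lambda)^3\}\le CK.\tag{14}$$

*Part (ii): truncated energy.* Let $\mathcal E(x)=\sum_k\min(x_k^2,\lambda)$, and let $R$ be a large constant. For the filter $a\mathbf 1_{\ge\ell}$ we have $\sum_ks_k\le CK\lambda$. So at most $CK$ indices have $s_k>\lambda$.

Apply Lemma 8 to the Euclidean norm on the other indices, for which $\mathsf m\le C\sqrt{K\lambda}$ and $\sigma^2\le\lambda$. For $x=x^0$ or $x=x^2$,
$$\mathbb P\{\mathcal E(x)>R^2K\lambda\}\le2e^{-cR^2K}+C(R^2N\rho)^{-q/2}\sum_j|v_j|^q.\tag{15}$$
For $x^0$, we have $j\le-N$ and $|v_j|^2\le CN|j|^{-2\beta}$. The last term is then at most
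$$CR^{-q}n^{1-q\beta}\rho^{-q/2}\le CR^{-q}\delta.$$
Thus $\Omega_0=\{\mathcal E(x^0)\le R^2K\lambda\}$ has the required probability for large $R$. For $x^2$ there are at most $2N$ vectors, each with $|v_j|^2\le C\rho$. The last term in (15) is then at most $CN^{1-q/2}$.

*Part (iii): large coefficients.* For $\iota=1,2$, let $\|\cdot\|_{(\iota)}$ be the norm with unit ball
$$\Big\{x'+x'':\ |x'|_\infty\le\tau/8,\ \ \sum_k(x_k''/\sigma_{\iota k})^2\le R^2K\Big\}.$$
We claim that, for large $R$,
$$\mathbb P(\|x^\iota\|_{(\iota)}>1)\le2e^{-cR^2K}+CN\ell^{-q/2}.\tag{16}$$
By (13), the quantity $\sigma$ in Lemma 8 is at most $1/(R\sqrt K)$. By (8), each of the at most $2N$ vectors involved satisfies
$$|v_j|_\infty\le CN^{-\kappa/2}\le C\tau\ell^{-1/2},$$
so $\|v_j\|_{(\iota)}\le C\ell^{-1/2}$. It remains to show that $\mathsf m$ can be made smaller than any given constant.

For $\eta>0$ and any $x$,
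$$\|x\|_{(\iota)}\le\eta+\frac{\Psi(x)}{R\sqrt K},\qquad\Psi(x)^2=\sum_k\frac{(|x_k|-\eta\tau/8)_+^2}{\sigma_{\iota k}^2}.$$
Suppose that $q<\infty$, and put $\vartheta=(q-2)/(4q-4)$. Split each innovation at absolute value $\ell^{1/2-\vartheta}$ and center both parts. By the triangle inequality, the large parts contribute at most
$$CN\ell^{(1/2-\vartheta)(1-q)-1/2}\le CK\ell^{-(q-2)/4}$$
to $\mathsf m$. This tends to zero by (10).

Let $x$ be the sum formed with the small parts. Fix $m\ge8$ with $\vartheta(m-2)\ge1$. Rosenthal's inequality gives
$$\mathbb E|x_k|^m\le C\sigma_{\iota k}^m+C\sigma_{\iota k}^2\tau^{m-2}/\ell .$$
Also $\mathbb Ex_k^2\le C\sigma_{\iota k}^2$. Combining these bounds with (14), we obtain
$$\mathbb E\Psi(x)^2\le C_\eta\sum_k\big[\min\{1,(\sigma_{\iota k}^2/\lambda)^3\}+\ell^{-1}\big]\le C_\eta K.$$
For $q=\infty$ the same bound holds for Gaussian sums without truncation. Choosing $\eta$ small and then $R$ large proves (16).

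By (10), (15) and (16), for large $R$ and $n$ we now have, with probability at least $1-\delta/M-\pi_n$,
$$\|x^1\|_{(1)}\le1,\qquad\|x^2\|_{(2)}\le1,\qquad\mathcal E(x^2)\le R^2K\lambda.\tag{17}$$
The rest of the proof is deterministic. It uses only (17) and the bound on $\mathcal E(x^0)$.

*Part (iv): the residual.* Let $z_k=[\hat X_k/\tau]$. We claim that
$$|x_k^0+x_k^2-\tau z_k|\le6\{\min(|x_k^0|,\tau)+\min(|x_k^2|,\tau)+(|x_k^1|-\tau/8)_+\}.$$
If $|x_k^0|,|x_k^2|\le\tau/8$ and $|x_k^1|<\tau/4$, then $z_k=0$ and the claim is clear. Otherwise the expression in braces is at least $\tau/8$, while the left side is at most $|x_k^1|+\tau/2$. This again gives the claim.

Square and sum over $k$, using (17) and $\sigma_{1k}^2\le C\lambda$. We obtain $|\chi h-w|^2\le CR^2K\lambda$, which implies (11).

*Part (v): counting.* Put $z_k^0=[x_k^0/\tau]$ and $S=\{k:|x_k^0|>\tau/8\}$. Both are $\mathcal F_{-N}$-measurable, and $\#S\le64R^2K$. By (17), $x^1+x^2=x'+x''$ with
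$$|x'|_\infty\le\tau/4,\qquad\sum_k(x_k''/\sigma_k)^2\le4R^2K.$$
If $k\notin S$ and $z_k\ne0$, then $z_k^0=0$ and $|x_k''|\ge\tau(|z_k|-7/8)$. If $k\in S$, then $|x_k''|\ge\tau(|z_k-z_k^0|-5/4)$.

It follows that $z=z^0+z'+z''$, where $z'$ is supported on $S$ with entries in $\{-1,0,1\}$, and $z''$ is an integer vector with $\tau|z_k''|\le8|x_k''|$. Therefore $\lambda\sum_k(z_k''/\sigma_k)^2\le256R^2K$. The number of possible $z$ is at most
$$3^{\#S}e^{256R^2K}\prod_k\sum_{l\in\mathbb Z}e^{-\lambda l^2/\sigma_k^2}.$$
Since $\log\sum_le^{-l^2/u}\le C\min(u,u^3)$, (14) bounds this by $e^{C_1K}$. Let $\mathcal W$ consist of the corresponding vectors $\tau\sum_kz_ke_k$. ∎

### 5.3 Proofs of Theorem 4 and Corollary 5

For half-lines, Doob's inequality gives $\mathcal R_n\le2/\sqrt n$. By right continuity, rational endpoints suffice. The upper bound in Theorem 4 thus follows from Theorem 2.

For the polynomial term in the lower bound, we need a filter that contains a long string of random signs and yet produces an uncorrelated sample. The next lemma supplies it.

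**Lemma 13** *Let $\gamma=(5n)^{-\beta}$ and $S(\zeta)=\gamma\sum_{k=1}^{2n}s_k\zeta^k$, where the $s_k$ are independent signs. With probability tending to one, there are $\sigma^2\in[1/2,1]$ and a real polynomial $B(\zeta)=1+\sum_{1\le k<2n}B_k\zeta^k$ such that $\max_k|B_k|\le\gamma$ and*
$$\sigma^2|B|^2+|S|^2=1\quad\text{on the unit circle.}$$

**Proof** Let $\phi=|S|^2$. By the Salem–Zygmund inequality, $|\phi|_\infty\le Cn^{1-2\beta}\log n$ with probability tending to one. On this event, take the outer Fejér–Riesz factorization $1-\phi=\sigma^2|B|^2$ with $B(0)=1$. Here $\log\sigma^2$ is the average of $\log(1-\phi)$, so $\sigma^2\in[1/2,1]$.

Let $c_j(z)$ be the Fourier coefficients of $\log(1-z\phi)$. Let $B_k(z)$ be the coefficient of $\zeta^k$ in $\exp\{\sum_{1\le j<2n}c_j(z)\zeta^j\}$. Then $B_k=B_k(1)$ and $B_k(0)=0$.

For complex $|z|\le n^{\beta-1/2}$ and $|\zeta|=1$, the $L^1$ bound for the Dirichlet kernel shows that the exponent has modulus at most $Cn^{1/2-\beta}\log^2n\le1$. By Cauchy's estimates, the Taylor coefficients of $B_k(z)$ satisfy $|B_{k,l}|\le en^{-l(\beta-1/2)}$. For a suitable constant $l_0$, those with $l>l_0$ have total modulus at most $\gamma/2$.

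For $1\le l\le l_0$, expanding the logarithm and the exponential gives
$$B_{k,l}=\gamma^{2l}\sum c(j_1,\dots,j_{2l})\,s_{j_1}\cdots s_{j_{2l}}.$$
The coefficients are bounded and deterministic, and the sum is over tuples with $j_1-j_2+\dots-j_{2l}=k$.

A term in the second moment vanishes unless its $4l$ indices can be matched in equal pairs. Each matching leaves $2l$ free indices. Since $k\ne0$, the linear constraint either has no solution or determines one of them. Hence
$$\mathbb EB_{k,l}^2\le C\gamma^{4l}n^{2l-1}\le C\gamma^2n^{1-2\beta}.$$
By hypercontractivity, every fixed $L^m$ norm of $B_{k,l}$ is at most $C_m\gamma n^{1/2-\beta}$. Markov's inequality with large $m$ and a union bound show that all these coefficients are at most $\gamma/(2l_0)$ in modulus, with probability tending to one. ∎

**Proof of the lower bound in Theorem 4** We use Le Cam's argument. Let $Q_1$ be the law of the sample under one model, and $Q_0$ a mixture of laws under other models. Suppose that each of the latter has its marginal distribution function at distance at least $\Delta$ from that of the first. Then
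$$\int\min(dQ_0,dQ_1)>2\delta\quad\Longrightarrow\quad r_n^*(\delta)\ge\Delta/2.\tag{18}$$
Put $t=\log(1/\delta)$. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6), the overlap is at least $\frac12e^{-\mathrm{KL}}$. So (18) applies when the Kullback–Leibler divergence is at most $t/2$. By monotonicity in $\delta$, we may assume that $t\le n$.

If $G$ is centered normal with variance in $[1,3]$ and $W$ is independent of $G$, then
$$\mathbb P(|G|\le1)-\mathbb P(|G+W|\le1)\asymp\mathbb E\min(1,W^2).\tag{19}$$
Indeed, for constant $W=u$ the left side is smooth, even, increasing in $|u|$, and has positive second derivative at zero.

Below, the $\xi_j$ are independent standard normal variables. Independently of them, the i.i.d. variables $\eta_j$ equal $\pm1$ with probability $\varpi/2$ each, and zero otherwise. If $y^q\varpi\le1$ and $\sigma^2\in[1/2,1]$, the innovations $\sigma(\xi_j+y\eta_j)$ satisfy (B) and (C). We identify filters with their generating polynomials.

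*Part (i): the exponent $1/2$.* Compare i.i.d. centered normal samples with variances $1$ and $1+\sqrt{t/n}$. The divergence is at most $t/4$, and $\Delta\ge c\sqrt{t/n}$.

*Part (ii): the exponent $2\beta-1$, for $\beta<3/4$.* Let $m=\lceil n/t\rceil$ and
$$A_m=1+m^{-\beta}\sum_{k=1}^m\zeta^k,\qquad\Gamma=1+\frac1{8m}\sum_{k=1}^m\zeta^k.$$
Compare the filters $A_m$ and $A_m\Gamma$, both with innovations $\xi$. Both satisfy (A) and give variances in $[1,3]$. All coefficients are nonnegative, so the variances differ by at least the squared $\ell^2$ norm of $A_m(\Gamma-1)$. By the Cauchy–Schwarz inequality, this is at least $(m^{1-\beta}/8)^2/(2m)$. Hence $\Delta\ge c(t/n)^{2\beta-1}$.

The two samples are the same function of $n+m$ consecutive values of $\xi$ and of $\Gamma\xi$, respectively. Embed these in circular processes of period $n+2m$. Since $|\Gamma-1|\le1/8$ on the circle, summing over the Fourier frequencies gives
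$$\mathrm{KL}\le\frac12\sum(|\Gamma|^2-1-\log|\Gamma|^2)\le3\sum|\Gamma-1|^2=\frac{3(n+2m)}{64m}\le\frac t2.$$

*Part (iii): the exponent $1-1/(q\beta)$, for $q<\infty$.* Let $m=\lceil(8n/t)^{1/(q\beta)}\rceil\le n$ and $\varpi=m^{-q\beta}$. Use the filter $A_m$, and compare the innovations $\xi$ and $\xi+m^\beta\eta$. The samples coincide when all relevant $\eta_j$ vanish. So the overlap is at least $(1-\varpi)^{2n}\ge e^{-t/2}>2\delta$.

The jump part of $X_0$ has modulus one with probability at least $m\varpi(1-\varpi)^m\ge cm\varpi$. By (19), $\Delta\ge c(t/n)^{1-1/(q\beta)}$.

*Part (iv): the polynomial term.* Since $2(\beta-1/q)\ge\kappa$, the first term of (6) dominates if $\delta$ is bounded below or $q=\infty$. We may therefore assume that $q<\infty$ and $\delta$ is small. In the notation of Lemma 13, put
$$\varpi=8\delta/n,\qquad y=\min(\varpi^{-1/q},\gamma^{-1}),\qquad u=\gamma y.$$
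Then $u^2\asymp\min\{1,n^{-2\beta}(n/\delta)^{2/q}\}$. By Part (i), we may also assume that $u^2\ge1/n$.

Call the signs *good* if the conclusion of Lemma 13 holds. This has probability at least $3/4$. For good signs, take the filter $B+\sigma^{-1}\zeta^{3n}S$ and the innovations $\sigma(\xi+y\eta)$. The resulting process belongs to $\mathcal M$ and equals
$$X=(\sigma B+\zeta^{3n}S)(\xi+y\eta).$$
Let $Q_0$ be the mixture over good signs. Let $Q_1$ be the law of $n$ i.i.d. copies of $\xi_0+us_1$, a model that also belongs to $\mathcal M$.

On the sites $1,\dots,n$, the vectors $\sigma B\xi$ and $\zeta^{3n}S\xi$ use disjoint innovations. Their spectral densities add to one. Their sum is therefore a standard normal vector $G$, whatever the good signs are.

The sample involves at most $6n$ of the $\eta_j$. Let $E$ be the event that exactly one of the $\eta_j$ with $-5n<j\le n$ is nonzero, and that its index is $-3n-l$ for some $0\le l\le n$. Then
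$$\mathbb P(E)\ge n\varpi(1-6n\varpi)\ge4\delta .$$
On $E$,
$$X_i=G_i\pm us_{i+l},\qquad1\le i\le n.$$
For unrestricted independent signs, the right side has law exactly $Q_1$. Thus the measure $\mathbb P(X\in\cdot\,,\ E,\ \text{signs good})$ is dominated by both $Q_0$ and $Q_1$. Its mass is at least $3\delta$, so (18) applies.

It remains to separate the marginals. By (19), under $Q_1$ the probability of $[-1,1]$ is below its standard normal value by at least $cu^2$. Under each component of $Q_0$, $X_0$ is a standard normal variable plus a sum of independent symmetric jumps $W_k$. Truncating each at one gives
$$\mathbb E\min\Big\{1,\Big(\sum_kW_k\Big)^2\Big\}\le\sum_k\mathbb E\min(1,W_k^2)\le\varpi(1+5nu^2)\le48\delta u^2 .$$
For small $\delta$, (19) now gives $\Delta\ge cu^2$. The four parts together prove the theorem. ∎

**Proof of Corollary 5** We combine confidence levels as in Devroye et al. (2016). For $j\ge5$, let $\hat F_j$ be the estimator for $\delta=2^{-j}$, with error bound $r_j=C\rho_n(2^{-j})$. Let $j_0$ be the least $j$ such that $|\hat F_i-\hat F_k|_\infty\le r_i+r_k$ for all $i,k\ge j$. Put $\tilde F=\hat F_{j_0}$.

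With probability at least $1-2^{1-j}$, all the error bounds with index at least $j$ hold. Then $j_0\le j$ and $|\tilde F-F|_\infty\le3r_j$. So the error is at most $C\rho_n(\delta)$ with probability $1-\delta$, for every $\delta$. Inverting (6) gives (5). The same inversion of Theorem 4 gives the lower bound. ∎

### 5.4 Proof of Theorem 6

Make the same reductions as in Section 5.2. Let $\bar X$ be the average of the $X_i$ over a segment, and put $r=\bar\rho_n(\delta)+\sqrt{K/n}$. Note that $r\le C\sqrt{K\rho}$.

The coefficient of $\epsilon_j$ in $\bar X$ is at most $L|j|^{-\beta}$ in modulus for $j\le-N$. Since $\beta\ne1$, it is at most $CN^{-\min(\beta,1)}$ for the other indices. By Lemma 8, the two corresponding parts of $\bar X$ exceed $Rr$ in modulus with probabilities at most
$$2e^{-cR^2K}+CR^{-q}\delta\qquad\text{and}\qquad2e^{-cR^2K}+CN^{1-q/2}.$$
We may therefore add these two bounds to $\Omega_0$ and to (17), respectively. On the resulting events, $|\bar X|\le2Rr$.

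*Part (i).* The modified procedure applies Steps 1 and 2 to $X+\nu$, where $\nu\in\mu+\sqrt\rho\,\mathbb Z$ and $|\nu|\le C\sqrt{K\rho}$. There are at most $C\sqrt K$ such constants. For each of them,
$$\mathcal E(\hat\nu)\le\tau|\nu|\sum_k|V_k(0)|\le CK\lambda .$$
Parts (iv) and (v) of the proof of Lemma 12 thus apply, with larger constants, to $x^0+\hat\nu$ and $h+\nu$. There are at most $e^{CK}$ possible pairs $(\nu,w)$. Taking the union bound over these pairs in the proof of Theorem 2 gives (i).

*Part (ii).* Let $\hat\mu$ be the median of the observed segment averages. By (9), $|\hat\mu-\mu|\le2Rr$ with probability at least $1-\delta$. Shift the estimator from (i) by $\hat\mu$, and run the whole procedure at level $\delta/2$. Since $F$ is $L$-Lipschitz, this gives the upper bound.

For the lower bound, Theorem 4 supplies $\rho_n(\delta)$. For the other terms, use the filter $1+\gamma\sum_{n<k\le3n}\zeta^k$ with $\gamma=(3n)^{-\beta}$. Each innovation with $-2n\le j\le-n$ adds the same amount $\gamma\epsilon_j$ to every observation. Shifting a law of bounded variance by $u\le1$ changes its distribution function by at least $cu$ in supremum norm. It therefore suffices to apply (18) to $\mu=0$ and $\mu=u$.

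With innovations $\xi$, the divergence is at most $u^2/(2n\gamma^2)$. We may thus take $u=\min(1,\gamma\sqrt{nt})$, which gives the first term of $\bar\rho_n(\delta)$.

The second term matters only for $q<\infty$ and small $\delta$. Use the innovations $\xi+y\eta$ with $\varpi=8\delta/n$ and $y=\min(\varpi^{-1/q},\gamma^{-1})$, and let $u=\gamma y$. A sample with $\mu=0$ and a single positive jump in the stated range has the same law as a sample with $\mu=u$ and no jump. Both events have probability at least $4\delta(1-32\delta)>2\delta$. This gives the second term. ∎

## References

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Inform. Process. Lett.*, 24:377–380, 1987.

O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.*, 48:1148–1185, 2012.

L. Chen and W. B. Wu. Concentration inequalities for empirical processes of linear time series. *J. Mach. Learn. Res.*, 18:1–46, 2018.

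D. F. de Bernardini, C. Gallesco, and S. Popov. On uniform closeness of local times of Markov chains and i.i.d. sequences. *Stochastic Process. Appl.*, 128:3221–3252, 2018.

H. Dehling and M. S. Taqqu. The empirical process of some long-range dependent sequences with an application to U-statistics. *Ann. Statist.*, 17:1767–1783, 1989.

L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 44:2695–2725, 2016.

U. Einmahl and D. Li. Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.*, 360:6677–6693, 2008.

S. Ghosh and G. Samorodnitsky. The effect of memory on functional large deviations of infinite moving average processes. *Stochastic Process. Appl.*, 119:534–561, 2009.

H.-C. Ho and T. Hsing. On the asymptotic expansion of the empirical process of long-memory moving averages. *Ann. Statist.*, 24:992–1024, 1996.

H. L. Koul and D. Surgailis. Goodness-of-fit testing under long memory. *J. Statist. Plann. Inference*, 140:3742–3753, 2010.

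R. Kulik. Empirical process of long-range dependent sequences when parameters are estimated. *J. Statist. Plann. Inference*, 139:287–294, 2009.

G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields*, 175:957–973, 2019.

T. Ma, K. A. Verchand, and R. J. Samworth. High-probability minimax lower bounds. arXiv:2406.13447, 2024.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18:1269–1283, 1990.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

S. Popov and A. Teixeira. Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.*, 17:2545–2593, 2015.

D. Surgailis. Stable limits of sums of bounded functions of long-memory moving averages with finite variance. *Bernoulli*, 10:327–355, 2004.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

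R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Y. Wang, G. Li, Z. Xiao, L. Xu, and W. Zhang. Robust estimation for high-dimensional time series with heavy tails. arXiv:2411.05217, 2024.

W. B. Wu. Empirical processes of long-memory sequences. *Bernoulli*, 9:809–831, 2003.
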